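# A SHORT PATHWISE PROOF OF CONVERGENCE FOR COMPRESSED MULTIMODAL FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressing modality-specific updates lowers the uplink cost of multimodal federated learning, but it also perturbs every global step. The main theorem of the `Fed-MIAC` paper bounds the effect of this perturbation for smooth non-convex objectives. Its proof follows the usual route through separate second-moment estimates for local gradients, client drift, and the aggregated direction. In this paper, we replace these estimates with one deterministic inequality, obtained from the triangle inequality and a completed square. Expectations are taken only after summing over rounds. The proof fits on about one page and recovers the theorem with its stated constants over its entire step-size range. It also shows that one of the three compression terms can be deleted and another halved.

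## 1 INTRODUCTION

Federated learning (FL) trains a shared model by alternating local stochastic gradient steps with server-side averaging (McMahan et al., 2017). In multimodal FL, each client uploads one update per modality, which makes compression attractive. `Fed-MIAC` (Anonymous, 2026), which we call the source paper, compresses these updates by truncated singular value decomposition (SVD), with ranks chosen by modality importance. Its Theorem 5.1 bounds the averaged squared gradient norm by a baseline term and three compression terms.

The main obstacle in proving such a bound is client drift: local gradients are evaluated away from the global model. Drift is easy to control in terms of a uniform gradient bound. However, no such constant appears in the inequality to be proved, so the drift must be controlled by the current global gradient, the noise, and the heterogeneity. Standard analyses do this in mean square and then carry the result through several further moment estimates.

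We instead work with unsquared lengths on a fixed sample path. The key observation is that, once a square is completed, the drift enters the descent inequality through a single number: the global gradient norm plus the average length of the gradient drift. The triangle inequality bounds exactly this number. The paper makes three contributions:

- We prove a one-round descent inequality that holds for arbitrary gradient noise and arbitrary compression residuals.
- We deduce Theorem 5.1 of the source paper at full strength, without using any of its lemmas or any other result on FL.
- We obtain, from the same argument, a smaller bound that needs no bounded-gradient assumption.

## 2 RELATED WORKS

**Convergence of federated averaging:** Yu et al. (2019) give a short non-convex analysis in which a uniform second-moment bound on stochastic gradients controls the drift and appears in the result. Karimireddy et al. (2020), Reddi et al. (2021), and Yang et al. (2021) use mean-square drift bounds expressed through gradient dissimilarity. Wang et al. (2026) extend the mean-square approach to weaker noise and heterogeneity conditions. For biased compression without error feedback, Li & Li (2022) obtain a bound with a non-vanishing term under a relative-error condition on the compressor. The source paper, which is the closest work to ours, keeps the modality-wise residuals explicit.

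**Gradient methods with errors:** Bertsekas & Tsitsiklis (2000) treat a pass of an incremental method as one gradient step with an error controlled by the step size and the gradient norm. Related deterministic estimates are common for random reshuffling. For example, Mordukhovich & Pérez-Aros (2026) bound inner gradient errors by the length of the inner path, as we do. Ajalloeian & Stich (2020) analyze SGD by splitting each direction into gradient, bias, and noise.

We borrow these ideas. Absorbing a drift term into the left-hand side and completing a square are also standard, and our blockwise Cauchy–Schwarz step is that of the source paper. Our contribution is to combine these tools so that the intermediate moment estimates become unnecessary.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

This section fixes the algorithm, records two elementary inequalities, and states the bound to be proved.

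### 3.1 PRELIMINARIES

**Federated learning:** The objective is $F=\sum_{i=1}^N p_iF_i$, where $p_i\ge0$ and $\sum_i p_i=1$. The initial model $w^0$ is fixed. In round $r\in\{0,\dots,R-1\}$, every client takes $T$ steps with learning rate $\eta>0$ and stochastic gradients $g^r_{i,t}$:

$$w^r_{i,0}=w^r,\qquad w^r_{i,t+1}=w^r_{i,t}-\eta g^r_{i,t},\qquad t=0,\dots,T-1.$$

**Multimodal compression:** The model $w=(w_1,\dots,w_M)$ has one block per modality, and all norms are Euclidean (Frobenius on matrices). Client $i$ uploads a compressed version $\widehat\Delta^r_i$ of $\Delta_i^r=w^r_{i,T}-w^r$. Define $e^r_i=(e^r_{i,1},\dots,e^r_{i,M})$ by $\eta e^r_i=\widehat\Delta^r_i-\Delta^r_i$, and let $\bar e^r=\sum_ip_ie^r_i$. The server update is

$$w^{r+1}=w^r-\eta\sum_{i=1}^Np_i\sum_{t=0}^{T-1}g^r_{i,t}+\eta\bar e^r. \tag{1}$$

**Elementary inequalities:** If $\nabla F$ is $L$-Lipschitz, then for all $x,y$ (Nesterov, 2004, Lemma 1.2.3),

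$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{2}$$

By convexity of the squared norm, if $c_1,c_2,c_3>0$ and $1/c_1+1/c_2+1/c_3=1$, then

$$\|x_1+x_2+x_3\|^2\le c_1\|x_1\|^2+c_2\|x_2\|^2+c_3\|x_3\|^2. \tag{3}$$

### 3.2 PROBLEM FORMULATION

The source paper makes five assumptions, restated as A.1–A.5 in Appendix A.1. They require $L$-smooth objectives bounded below by $F^\star$, unbiased gradients with variance at most $\sigma_l^2$, gradient divergence at most $\sigma_g$, bounded gradient second moments, and bounded residuals.

Write $q=L\eta T$, $a_r=\mathbb E\|\nabla F(w^r)\|^2$, and $G_r=\sum_m\|\nabla_{w_m}F(w^r)\|$. In this notation, the quantities defined in its Appendices C.6–C.7 are

$$\begin{aligned}
\mathcal B_{\rm FL}&=\frac{4(F(w^0)-F^\star)}{\eta TR}+\big[4q+8q^2(1+2q)\big]\sigma_l^2+16q^2(1+2q)\sigma_g^2,\\
\mathcal D^r_{\rm gap}&=\mathbb E\Big[G_r\sum_{i,m}p_i\|\nabla_{w_m}F(w^r)\|\,\|e^r_{i,m}\|^2\Big],\qquad \mathcal E^r_{\rm agg}=\mathbb E\|\bar e^r\|^2,\\
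\mathcal M^r_{\rm dir}&=T\big[4a_r+2\sigma_l^2+8q^2(2a_r+2\sigma_g^2+\sigma_l^2)\big]^{1/2}(\mathcal E^r_{\rm agg})^{1/2}.
\end{aligned}$$

**Target bound:** Theorem 5.1 of the source paper states that, under these five assumptions, full participation, $\eta=1/\sqrt R$, and $q\le1/8$, SVD-compressed multimodal FL satisfies

$$\frac1R\sum_{r=0}^{R-1}a_r\le\mathcal B_{\rm FL}+\frac{L}{TR^{3/2}}\sum_{r=0}^{R-1}\big(4\mathcal M^r_{\rm dir}+2\mathcal E^r_{\rm agg}\big)+\frac4{TR}\sum_{r=0}^{R-1}(\mathcal D^r_{\rm gap})^{1/2}. \tag{4}$$

## 4 PROPOSED METHOD: PATHWISE DESCENT

We analyze one round in three steps, none of which involves probability. Dropping the round index, write $w=w^r$, $w^+=w^{r+1}$, $v=\nabla F(w)$, and $\varepsilon=\bar e^r/T$. For any array indexed by clients and local steps, let

$$\operatorname{avg}x:=\frac1T\sum_{i=1}^N\sum_{t=0}^{T-1}p_i\,x_{i,t}.$$

**(Step 1) View the round as one perturbed gradient step:** Define the gradient drift $b_{i,t}=\nabla F_i(w_{i,t})-\nabla F_i(w)$ and the noise $z_{i,t}=g_{i,t}-\nabla F_i(w_{i,t})$. Their averages and average lengths are

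$$\bar b=\operatorname{avg}b,\qquad \bar z=\operatorname{avg}z,\qquad \beta=\operatorname{avg}\|b\|,\qquad \nu=\operatorname{avg}\|z\|.$$

In particular, $\|\bar b\|\le\beta$ and $\|\bar z\|\le\nu$. Since $\sum_ip_i\nabla F_i(w)=v$, the definitions and Eq. (1) give

$$g_{i,t}=\nabla F_i(w)+b_{i,t}+z_{i,t},\qquad w^+=w-\eta T\,(v+\bar b+\bar z-\varepsilon). \tag{5}$$

**(Step 2) Bound the drift by the path length:** A client is never farther from $w$ than the length of its local path. This gives a linear inequality for $\|v\|+\beta$.

**(Step 3) Complete the square:** In the smoothness inequality, we keep $v+\bar b$ together. Its linear and quadratic contributions are then bounded by $\frac14(\|v\|+\beta)^2-\|v\|^2$, which Step 2 controls. The result is the following.

**Proposition 4.1 (Pathwise descent).** *Suppose that each $\nabla F_i$ is $L$-Lipschitz, $\sum_ip_i\|\nabla F_i(w)-v\|\le\sigma_g$, and $q\le1/8$. Then, for arbitrary local directions $g_{i,t}$ and an arbitrary residual $\varepsilon$,*

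$$\|v\|^2\le\frac{2\big(F(w)-F(w^+)\big)}{\eta T}+4q(1+q)\nu^2+4q^2\sigma_g^2+2q\|\varepsilon\|^2+2\langle v,\varepsilon-\bar z\rangle. \tag{6}$$

**Remark 1. (Arbitrary compressors)** The residual may depend in any way on the mini-batches and on the rank allocation. No property of truncated SVD is needed. Appendix A.2 contains the proof.

## 5 THEORETICAL ANALYSIS

Summing Eq. (6) over rounds and taking expectations gives the main result. Appendices A.3–A.4 carry this out.

**Theorem 5.1.** *Suppose that Assumptions A.1–A.3 hold, all clients participate, $q=L\eta T\le1/8$, and each $\mathcal E^r_{\rm agg}$ is finite. Then*

$$\frac1R\sum_{r=0}^{R-1}a_r\le\mathcal B'+\frac{2L\eta}{TR}\sum_{r=0}^{R-1}\mathcal E^r_{\rm agg}+\frac2{TR}\sum_{r=0}^{R-1}(\mathcal D^r_{\rm gap})^{1/2}, \tag{7}$$

*where*

$$\mathcal B'=\frac{2(F(w^0)-F^\star)}{\eta TR}+4q(1+q)\sigma_l^2+4q^2\sigma_g^2.$$

*In particular, the target bound (4) holds under the hypotheses of the source paper.*

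**Remark 2. (Relation to the target bound)** We have $\mathcal B'\le\mathcal B_{\rm FL}$ term by term. At $\eta=1/\sqrt R$, the coefficient of $\mathcal E^r_{\rm agg}$ equals the one in Eq. (4), the coefficient of $(\mathcal D^r_{\rm gap})^{1/2}$ is halved, and $\mathcal M^r_{\rm dir}$ is absent.

**Remark 3. (Size of the compression terms)** Assumptions A.4–A.5 are useful for estimating the right-hand side. By Jensen's inequality, they give $a_r\le\mathcal G^2$ and $\mathcal E^r_{\rm agg}\le Me^2$. Since $G_r^2\le M\|\nabla F(w^r)\|^2$, they also give $\mathcal D^r_{\rm gap}\le e^2\,\mathbb EG_r^2\le Me^2\mathcal G^2$. At $\eta=1/\sqrt R$, the bound is therefore $\mathcal O(R^{-1/2})$ plus a gap of at most $2\sqrt M\,e\,\mathcal G/T$.

## 6 COMPARISON WITH EXISTING PROOFS

**The source proof:** The original argument occupies Eqs. (27)–(73) of the source paper. Because length depends on presentation, Table 1 compares the estimates that each proof requires. Both proofs also use smoothness, unbiasedness, and telescoping.

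Table 1: Ingredients of the two proofs.

| Ingredient | Equations in the source paper | This paper |
|---|---|---|
| Mean-square drift bound | (38)–(42), (49)–(54) | Linear bound, Eqs. (8)–(9) |
| Second moments of local gradients | (43)–(46) | Not needed |
| Variance decomposition over clients | (47)–(48) | Not needed |
| Separate inner-product and second-moment bounds for the aggregated direction | (33)–(37), (55)–(59) | One completed square, Eqs. (10)–(11) |
| Quartic polynomial in the step size | (60)–(61) | Not needed |
| Direction–residual cross term | (64)–(66) | Not needed |
| Blockwise Cauchy–Schwarz | (62)–(63) | Retained, Eq. (12) |

**Other proofs:** The simplest related proof we know is that of Yu et al. (2019). It leaves a term of order $q^2\mathcal G^2$ even when $\sigma_l=\sigma_g=0$, so it does not yield Eq. (4). It also uses a mean-square drift lemma, a bias–variance decomposition, and independence across clients, none of which is needed here. The dissimilarity-based analyses in Section 2 avoid $\mathcal G$ in the drift bound by solving a mean-square recursion over local steps. In our proof, Eq. (8) replaces that recursion.

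**Limitations:** Several of those analyses exploit cancellation of the noise to obtain a speedup in the number of clients, and some cover partial participation. Our argument gives neither, and neither is part of the target theorem.

## 7 CONCLUSION

We proved the convergence theorem of `Fed-MIAC` from a single deterministic descent inequality. Measuring drift by path length removes the intermediate moment estimates, and the resulting bound is at least as strong as the original in every term.

## A PROOFS OF THE MAIN RESULTS

### A.1 ASSUMPTIONS

These are Assumptions C.1–C.5 of the source paper. Each is imposed for all relevant indices.

**Assumption A.1 (Smoothness and lower bound).** Each $\nabla F_i$ is $L$-Lipschitz, and $F_i\ge F^\star>-\infty$. The same then holds for $F$.

**Assumption A.2 (Noise).** The noise $z^r_{i,t}=g^r_{i,t}-\nabla F_i(w^r_{i,t})$ has mean zero given the history before its mini-batch is drawn, and $\mathbb E\|z^r_{i,t}\|^2\le\sigma_l^2$.

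**Assumption A.3 (Heterogeneity).** $\|\nabla F_i(w^r)-\nabla F(w^r)\|\le\sigma_g$.

**Assumption A.4 (Gradient bound).** $\mathbb E\|g^r_{i,t}\|^2\le\mathcal G^2$.

**Assumption A.5 (Residual bound).** $\|e^r_{i,m}\|\le e$ for a finite constant $e$.

### A.2 ONE-STEP DESCENT

*Proof of Proposition 4.1.*

**Drift.** Smoothness and the local recursion give

$$\|b_{i,t}\|\le L\|w_{i,t}-w\|\le L\eta\sum_{s=0}^{T-1}\|g_{i,s}\|.$$

Average over $(i,t)$ and apply the triangle inequality to the first identity in Eq. (5):

$$\beta\le q\operatorname{avg}\|g\|\le q\big(\|v\|+\sigma_g+\beta+\nu\big). \tag{8}$$

Hence $(1-q)(\|v\|+\beta)\le\|v\|+q\sigma_g+q\nu$. Square this inequality, use $(1-q)^{-2}\le\frac{64}{49}\le\frac43$, and apply Eq. (3) with weights $(\frac32,6,6)$:

$$(\|v\|+\beta)^2\le2\|v\|^2+8q^2(\sigma_g^2+\nu^2). \tag{9}$$

**Descent.** Apply Eq. (2) to the step in Eq. (5). Then apply Eq. (3) to $v+\bar b$, $\bar z$, and $-\varepsilon$ with weights $(4,4,2)$. Since $2q\le\frac14$ and $\|\bar z\|\le\nu$,

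$$\begin{aligned}
\frac{F(w^+)-F(w)}{\eta T}
&\le-\langle v,v+\bar b+\bar z-\varepsilon\rangle+\frac q2\|v+\bar b+\bar z-\varepsilon\|^2\\
&\le\Big[-\langle v,v+\bar b\rangle+\tfrac14\|v+\bar b\|^2\Big]+2q\nu^2+q\|\varepsilon\|^2+\langle v,\varepsilon-\bar z\rangle.
\end{aligned} \tag{10}$$

The bracket equals $\frac14\|v-\bar b\|^2-\|v\|^2$. By $\|\bar b\|\le\beta$ and Eq. (9),

$$\tfrac14\|v-\bar b\|^2-\|v\|^2\le\tfrac14(\|v\|+\beta)^2-\|v\|^2\le-\tfrac12\|v\|^2+2q^2(\sigma_g^2+\nu^2). \tag{11}$$

Substituting Eq. (11) into Eq. (10), multiplying by 2, and rearranging gives Eq. (6). ∎

### A.3 THE TERM WITH COMPRESSION ERROR

Restore the round index, and write $v^r=\nabla F(w^r)$ with blocks $v^r_m$. The weights $p_i\|v^r_m\|$ sum to $G_r$ over $(i,m)$. Cauchy–Schwarz, followed by Jensen's inequality for the square root, gives

$$\mathbb E\langle v^r,\bar e^r\rangle\le\mathbb E\sum_{i,m}p_i\|v^r_m\|\|e^r_{i,m}\|\le\mathbb E\bigg[\Big(G_r\sum_{i,m}p_i\|v^r_m\|\|e^r_{i,m}\|^2\Big)^{1/2}\bigg]\le(\mathcal D^r_{\rm gap})^{1/2}. \tag{12}$$

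### A.4 MULTI-ROUND CONVERGENCE

*Proof of Theorem 5.1.* All iterates and gradients are square-integrable, because $w^0$ is fixed, Lipschitz gradients grow at most linearly, and each update adds only square-integrable noise or residuals. In particular, the inner products in Eqs. (6) and (12) are integrable.

The vector $v^r$ is determined before the mini-batches of round $r$ are drawn. Assumption A.2 therefore gives

$$\mathbb E\langle v^r,\bar z^r\rangle=0,\qquad \mathbb E\big[(\nu^r)^2\big]\le\operatorname{avg}\mathbb E\|z^r\|^2\le\sigma_l^2. \tag{13}$$

By Assumptions A.1 and A.3, Eq. (6) holds in every round with $\varepsilon=\bar e^r/T$. Average it over $r=0,\dots,R-1$. The function differences telescope to $F(w^0)-F(w^R)\le F(w^0)-F^\star$. Now take expectations, using Eqs. (12)–(13) and $2q\,\mathbb E\|\varepsilon\|^2=(2L\eta/T)\,\mathcal E^r_{\rm agg}$. This proves Eq. (7).

Finally, assume the hypotheses of the source paper. Assumption A.5 makes every $\mathcal E^r_{\rm agg}$ finite, so Eq. (7) applies, and $\eta=1/\sqrt R$ gives $2L\eta/(TR)=2L/(TR^{3/2})$. Since $\mathcal B'\le\mathcal B_{\rm FL}$ and both $\mathcal M^r_{\rm dir}$ and $(\mathcal D^r_{\rm gap})^{1/2}$ are nonnegative, Eq. (4) follows. ∎
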